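\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\spS}{\mathbb{S}}

\begin{document}

\title{P\'eclet-uniform convergence in the maximum norm of Galerkin methods with hyperbolic GB-splines for constant-coefficient problems on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unstabilized Galerkin method for $-\eps\Delta u+\beta\cdot\nabla u+\gamma u=f$ on $(0,1)^d$, $d\ge2$, with homogeneous Dirichlet conditions and constant coefficients $\beta_i\neq0$, $\gamma>0$. The trial and test functions are tensor-product hyperbolic GB-splines of degree $p\ge3$ and maximal smoothness, on uniform knots of spacing $h$. Suppose that the phase in direction $i$ is $|\beta_i|/\eps$ and that $f$ has square integrable mixed derivatives up to order two in each variable. We prove that the error in the maximum norm is $O(h^{(2p-2)/(2p-1)})$, uniformly for $0<\eps\le\min_i|\beta_i|$. No compatibility conditions are imposed on $f$. For $d=2$ the exponent is sharp. With any other fixed positive multiples of these phases, uniform convergence fails even in $L_2$.
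\end{abstract}

\section{Introduction}

Roman \cite{Roman}, complementing \cite{RMS} and the polynomial study \cite{GMPSS}, estimated the minimal eigenvalues and the conditioning of Galerkin matrices based on generalized B-splines (GB-splines). His lower bounds come from the symmetric part of the matrix. They do not see the advection, and the phase parameter of the splines is unrelated to it.

Strong advection, however, is a main reason for using hyperbolic GB-splines. The experiments in \cite{MPS,Raval} indicate that smooth splines containing suitable exponentials give stable solutions on coarse meshes without any stabilization. We know of no proof of convergence, uniform in the P\'eclet number, for these spaces. Here we give one for the problem
\begin{equation}\label{eq:pde}
-\eps\Delta u+\beta\cdot\nabla u+\gamma u=f\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,
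\end{equation}
with $d\ge2$, constants $\beta_i\ne0$ and $\gamma>0$, and $0<\eps\le\min_i|\beta_i|$. For $d=2$, division by $\eps$ gives the problem in the last section of \cite{Roman}. For uniform knots of spacing $h$ and degree $p\ge3$, the Galerkin solution $u_h$ has the following properties.
\begin{enumerate}
\item With the phases $|\beta_i|/\eps$, and for every $f$ in the mixed Sobolev space $H^2_{\rm mix}(\Omega)$,
\[
\|u-u_h\|_{L_\infty(\Omega)}\le C\,h^{\frac{2p-2}{2p-1}}\,\|f\|_{H^2_{\rm mix}},
\]
where $C$ is independent of $\eps$ and $h$ (Theorem \ref{th:main}). The norm includes all boundary, corner and interior layers.
\item For $d=2$ the exponent cannot be improved. We compute the leading term of the error for $f=1$ (Theorem \ref{th:sharp}).
\item If a phase is multiplied by a fixed $\nu>0$, then for $f=1$ the $L_2$ error, in the limit $\eps\to0$ followed by $h\to0$, is at least a constant times $|1-\nu|/(1+\nu)$ (Theorem \ref{th:phase}).
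\end{enumerate}
These results do not cover $p=2$, $\gamma=0$, a vanishing component of $\beta$, variable coefficients or non-uniform knots.

The closest earlier results known to us concern exponential fitting of lowest order; see \cite{RST} for a survey. O'Riordan and Stynes \cite{OS} proved uniform convergence of order $1/2$ in the energy norm for fitted $C^0$ elements in two dimensions; see also D\"orfler \cite{Do}. Roos and Schopf \cite{RS} proved first order in the maximum norm for the two-dimensional Il'in difference scheme, for smooth and compatible data. That scheme has a discrete maximum principle. No such principle is available in our setting, and as $\eps\to0$ the method loses all numerical dissipation in the interior. Moreover, without compatibility the limit of $u$ is in general only Lipschitz continuous.

Our main tool is a uniform bound for the one-dimensional discrete Green's function with a complex reaction term. Its proof combines the Toeplitz symbol, the normal mode idea of Gustafsson, Kreiss and Sundstr\"om \cite{GKS}, and a quadratic invariant of Shadrin \cite{Sh}. The number $r=2p-2$ is the superconvergence order found by Thom\'ee and Wendroff \cite{TW} for polynomial splines of degree $p-2$. Exponents of the form $r/(r+1)$ are familiar from difference schemes for the transport equation with non-smooth data \cite{BTW}.

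\section{Preliminaries on hyperbolic GB-splines}

This section introduces the spaces and establishes the estimates on them that we need, with control of the dependence on the phase.

Let $p\ge3$, $n\ge1$, $\mu>0$, and put
\[
q:=p-2\ge1,\qquad h:=1/n,\qquad \alpha:=\mu h .
\]
The hyperbolic spline space $\spS^\mu_{n,p}$ consists of the functions in $C^{p-1}[0,1]$ that belong to $\langle1,x,\dots,x^{p-2},\e^{\mu x},\e^{-\mu x}\rangle$ on each element $[ih,(i+1)h]$. We set $V=V^\mu_{n,p}:=\spS^\mu_{n,p}\cap H^1_0(0,1)$, and $P$ denotes the $L_2$ projector onto $V$. We write $\spS_{n,k}$ for the polynomial splines of degree $k$ and class $C^{k-1}$ on the same knots, and
\[
e_0(x):=\e^{-\mu x},\qquad e_1(x):=\e^{-\mu(1-x)}.
\]
Functions may be complex-valued. We use $(u,v):=\int_0^1u\bar v$, the norms $\|\cdot\|_r$ of $L_r(0,1)$, and $\|\cdot\|:=\|\cdot\|_2$. In this section and the next, the constants $C$ depend only on $p$ unless otherwise stated.

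Let $B_k$ be the centred cardinal B-spline of degree $k$. The centred cardinal hyperbolic GB-spline is (compare \cite{RMS})
\[
\varphi:=\Lambda*B_q,\qquad \Lambda(x):=\frac{\alpha\sinh\big(\alpha(1-|x|)_+\big)}{2(\cosh\alpha-1)} .
\]
Here $\Lambda$ is an even probability density. Hence $\varphi$ is even, is supported in $[-\frac{p+1}2,\frac{p+1}2]$, satisfies $0\le\varphi\le1$ and $|\varphi'|\le1$, and tends to $B_q$ in $H^1(\RR)$ as $\alpha\to\infty$. Differentiating $\Lambda$ twice gives
\begin{gather}
\varphi-\alpha^{-2}\varphi''=\frac{(\cosh\alpha)B_q-\frac12B_q(\cdot-1)-\frac12B_q(\cdot+1)}{\cosh\alpha-1},\label{eq:three}\\
\widehat\varphi(\theta):=\int_\RR\varphi(x)\e^{-\ii\theta x}dx=\frac{\cosh\alpha-\cos\theta}{\cosh\alpha-1}\,\frac{\alpha^2}{\alpha^2+\theta^2}\left(\frac{\sin(\theta/2)}{\theta/2}\right)^{q+1}.\label{eq:hat}
\end{gather}
For $j\in J:=\ZZ+\frac{p+1}2$, the function $\varphi_j(x):=\varphi(x/h-j)$ restricts to an element of $\spS^\mu_{n,p}$. The Schoenberg operator $Qy:=\sum_{j\in J}y(jh)\varphi_j$ is positive and reproduces linear polynomials. By Taylor's formula, for all $\alpha$,
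\begin{equation}\label{eq:Q}
\|y-Qy\|+h\|(y-Qy)'\|\le Ch^k\|y^{(k)}\|_{L_2(-p,1+p)},\qquad k=1,2 .
\end{equation}
If $y\in H^1_0(0,1)$ is extended by odd reflections, then $Qy\in V$ by symmetry.

\begin{lemma}\label{lem:rep}
If $\alpha\ge1$, every $v\in V$ can be written on $[0,1]$ as
\[
v=\sum_{j\in J}c_j\varphi_j-Ae_0-Be_1,\qquad \|(c_j)\|_{\ell_r}+|A|+|B|\le Ch^{-1/r}\|v\|_r\quad(r=2,\infty).
\]
\end{lemma}

\begin{proof}
The function $s:=v-\mu^{-2}v''$ lies in $\spS_{n,q}$. On an element $I$, multiply it by $\bar s$ times the square of the quadratic bubble of $I$, and integrate by parts twice. Since $\mu h\ge1$, this gives $\|s\|_{L_2(I)}\le C\|v\|_{L_2(I)}$. By local linear independence of B-splines, $s=\sum_{j\in J} d_jB_q(x/h-j)$ with $\|(d_j)\|_{\ell_r}\le Ch^{-1/r}\|v\|_r$, where $d_j:=0$ for the B-splines vanishing on $(0,1)$.

By a Neumann series, the system
\[
(\cosh\alpha)c_j-\tfrac12(c_{j-1}+c_{j+1})=(\cosh\alpha-1)d_j,\qquad j\in J,
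\]
has a solution with $\|(c_j)\|_{\ell_r}\le\|(d_j)\|_{\ell_r}$. By (\ref{eq:three}), $\sum c_j\varphi_j-v$ solves $y''=\mu^2y$ on $(0,1)$, so it equals $Ae_0+Be_1$. Its end values are bounded by $\|(c_j)\|_{\ell_\infty}$, and $\mu\ge1$. This bounds $A$ and $B$.
\end{proof}

\begin{lemma}\label{lem:inv}
For $v,w\in V$ and $y\in H_0^1(0,1)$ the following hold.
\begin{enumerate}
\item For all $\alpha$, $\|v\|_\infty\le Ch^{-1/2}\|v\|$.
\item If $\alpha\ge1$, then $\mu^{-1}\|v'\|^2\le Ch^{-1}\|v\|^2$ and $|(v',w)|\le Ch^{-1}\|v\|\,\|w\|$.
\item If $\alpha\le\alpha_0$, then $\|y-Py\|+h\|(Py)'\|\le Ch\|y'\|$, where $C$ also depends on $\alpha_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\ge1$, statements 1 and 2 follow from Lemma \ref{lem:rep}, since $\|e_k'\|_1\le1$ and $\mu^{-1}\|e_k'\|^2\le1$. On a reference element, the kernel of $D^{p-1}(D^2-\alpha^2)$ depends continuously on $\alpha\in[0,\alpha_0]$. So for $\alpha\le\alpha_0$, compactness and scaling give statement 1 and $\|v'\|\le Ch^{-1}\|v\|$. Applying the latter to $Py-Qy$ and using (\ref{eq:Q}) gives statement 3.
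\end{proof}

The next lemma concerns the polynomial splines that appear as $\alpha\to\infty$. The invariant $H$ in its proof is taken from \cite{Sh}.

\begin{lemma}\label{lem:leg}
Let $N$ be a positive integer or $\infty$. Let $s$ be a bounded real spline of degree $q$ on $[0,N)$, with simple knots at the integers. Suppose that $s$ is orthogonal on $(0,N)$ to all splines of degree $q-1$ with the same knots and bounded support.
\begin{enumerate}
\item If $N<\infty$, then $s(0)^2=s(N)^2=\frac{2q+1}N\int_0^Ns^2$.
\item In all cases, $s(0)=0$ implies $s=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(x):=\int_0^x\frac{(x-t)^{q-1}}{(q-1)!}s(t)\,dt$. This is a $C^{2q-1}$ spline of degree $2q$ with $F^{(q)}=s$ and a zero of order $q$ at $0$. By orthogonality it vanishes at every knot, and it has a zero of order $q$ at $N$ if $N<\infty$. Put
\[
H:=\sum_{i=-q}^q(-1)^iF^{(q+i)}F^{(q-i)} .
\]
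On each element $H'=2(-1)^qFF^{(2q+1)}=0$. The only discontinuous factor, $F^{(2q)}$, is multiplied by $F$, so $H$ is continuous at the knots. Thus $H\equiv s(0)^2$, and also $H\equiv s(N)^2$ if $N<\infty$.

Integrate the $i$-th term by parts $|i|$ times. For integers $k\le N$ we get
\[
k\,s(0)^2=(2q+1)\int_0^ks^2+R_k,
\]
where $R_k$ is a sum of products $\pm F^{(i)}(k)F^{(2q-1-i)}(k)$ with $i<q$. If $N<\infty$, then $R_N=0$, and both statements follow.

If $N=\infty$, Rolle's theorem and inverse estimates give $|R_k|\le C\int_k^{k+q}s^2$. So $R_k$ is bounded, and $s(0)=0$ implies $s\in L_2(0,\infty)$. Then $R_k\to0$, and hence $s=0$.
\end{proof}

\section{Estimates for the discrete Green's function}\label{sec:green}

In this section and the next we work in one dimension, with unit advection and with the phase matched to it:
\[
0<\eps\le1,\qquad\mu=1/\eps,\qquad\alpha=h/\eps .
\]
For $\re z\ge0$ we put $\zeta:=hz$ and
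\[
a_z(u,v):=\eps(u',v')+(u',v)+z(u,v).
\]
For $v\in H^1_0(0,1)$ we have
\begin{equation}\label{eq:energy}
\re a_z(v,v)=\eps\|v'\|^2+(\re z)\|v\|^2 .
\end{equation}
So for each $x\in[0,1]$ there is a unique $G_x\in V$ with $a_z(v,G_x)=v(x)$ for all $v\in V$. Our aim is to bound $G_x$.

We first examine the symbol. If $\varphi_i$ is supported in $[0,1]$, then $t_k:=a_z(\varphi_{i+k},\varphi_i)$ depends only on $k,p,\alpha,\zeta$, and it vanishes for $|k|>p$. Let $\mathfrak a(\rho):=\sum_kt_k\rho^k$. With $\theta_m:=\theta+2\pi m$, Poisson summation gives
\begin{equation}\label{eq:symbol}
\mathfrak a(\e^{\ii\theta})=\sum_{m\in\ZZ}\big(\alpha^{-1}\theta_m^2+\ii\theta_m+\zeta\big)\widehat\varphi(\theta_m)^2,\qquad\theta\in\mathbb C .
\end{equation}

\begin{lemma}\label{lem:symbol}
If $\alpha$ is large enough, $|\zeta|$ is small enough and $\re\zeta\ge0$, then
\[
\mathfrak a(\rho)=(\rho-\rho_1)(\rho-\rho_2)\mathfrak b(\rho),\qquad|\rho_1|\le1\le|\rho_2|,\qquad|\rho_1-1|\le C|\zeta| .
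\]
As $(\alpha,\zeta)\to(\infty,0)$, we have $\rho_2\to-1$, and $\mathfrak b$ tends to a Laurent polynomial $\mathfrak b_\infty$ without zeros on the unit circle.
\end{lemma}

\begin{proof}
Since $\varphi\to B_q$ in $H^1(\RR)$, the coefficients $t_k$ converge. The limit symbol is $\ii g(\theta)$, where
\[
g(\theta)=(2\sin\tfrac\theta2)^{2q+2}\sum_m\theta_m^{-2q-1}.
\]
The last sum has negative derivative on $(0,2\pi)$ and is odd about $\pi$. Hence the only real zeros of $g$ modulo $2\pi$ are $0$ and $\pi$, with $g'(0)=1$ and $g'(\pi)<0$. This gives the factorization and the limits, with $\rho_1\to1$. The bound on $|\rho_1-1|$ follows from $\mathfrak a(1)=\zeta$.

By (\ref{eq:symbol}), $\re\mathfrak a(\e^{\ii\theta})\ge0$ for real $\theta$. The derivative of $\re\mathfrak a(\e^{\ii\theta})$ with respect to $\im\theta$ is close to $-g'(0)<0$ near $0$, and close to $-g'(\pi)>0$ near $\pi$. So the zero near $0$ has $\im\theta\ge0$, and the zero near $\pi$ has $\im\theta\le0$.
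\end{proof}

The root $\rho_1$ describes the physical wave. The root $\rho_2$ describes a spurious oscillation, which is undamped in the limit. The next theorem shows that the boundary keeps it under control.

\begin{theorem}\label{th:green}
For every $p\ge3$ there are $\delta,C>0$ with the following property. For all $n\ge1$, $0<\eps\le1$, $\mu=1/\eps$, and all $z$ with $\re z\ge0$ and $h|z|\le\delta$,
\[
\|G_x\|_\infty+\eps^{1/2}\|G_x'\|\le C,\qquad x\in[0,1].
\]
\end{theorem}

\begin{proof}
Put $\varrho(v):=\sup_{0\ne w\in V}|a_z(v,w)|/\|w\|_\infty$. It suffices to prove
\begin{equation}\label{eq:stab}
\|v\|_\infty\le C\varrho(v),\qquad v\in V .
\end{equation}
Indeed, if $v\in V$ solves $a_z(v,w)=\overline{w(y)}$ for all $w\in V$, then $\varrho(v)\le1$ and $v(x)=\overline{G_x(y)}$. So $\|G_x\|_\infty\le C$, and (\ref{eq:energy}) gives $\eps\|G_x'\|^2\le|G_x(x)|\le C$.

\smallskip\noindent\emph{Large $\alpha$.} We claim that there are $\alpha_0$ and $\delta$ such that (\ref{eq:stab}) holds for $\alpha\ge\alpha_0$, $|\zeta|\le\delta$ and all $n$. Otherwise there is a sequence of problems and of functions $v\in V$ with
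\[
\alpha\to\infty,\qquad\zeta\to0,\qquad\|v\|_\infty=1,\qquad\varrho(v)\to0 .
\]
We pass to subsequences whenever needed. Rescale $[0,1]$ to $[0,n]$, so that the form becomes $\int_0^n(\alpha^{-1}u'\bar v'+u'\bar v+\zeta u\bar v)$. By Lemma \ref{lem:rep}, $v=s-Ae_0-Be_1$ with $s=\sum c_j\varphi_j$ and with $c_j,A,B$ bounded. In particular $s$ is uniformly Lipschitz.

By (\ref{eq:energy}), $|v(1/\alpha)|^2\le\alpha^{-1}\int_0^n|v'|^2\to0$. Since $v(0)=0$, we also have $v(1/\alpha)=(1-\e^{-1})A+o(1)$. Thus $A\to0$, and likewise $B\to0$. An integration by parts shows that $\varrho(e_0),\varrho(e_1)\le C$. Therefore
\begin{equation}\label{eq:s}
s(0)\to0,\qquad s(n)\to0,\qquad\max_{[0,n]}|s|\to1,\qquad\varrho(s)\to0 .
\end{equation}

We look first at the left end. We may assume that $n\to N\le\infty$ and that each $c_j$ converges. Then $s$ tends in $H^1_{\rm loc}$ to a bounded polynomial spline $s_\infty$ of degree $q$. It vanishes at $0$, and also at $N$ if $N<\infty$. For fixed $i\in J$, test with $\varphi_i-A'e_0-B'e_1\in V$, where the bounded numbers $A',B'$ correct the end values. Since $a_z(s,e_k)=O(1/\alpha)$, we obtain
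\[
\int_0^Ns_\infty'\,B_q(\cdot-i)=0,\qquad i\in J .
\]
Integration by parts shows that $\int_0^Ns_\infty B_{q-1}(\cdot-i-\frac12)$ does not depend on $i$. It is zero for very negative $i$, hence for all $i$. Lemma \ref{lem:leg}, applied to the real and imaginary parts, gives $s_\infty=0$ on $[0,N)$.

If $N<\infty$, this contradicts (\ref{eq:s}). So $n\to\infty$, and the same argument applies at the right end. Thus $s\to0$ within any fixed distance of either end, and
\begin{equation}\label{eq:ends}
c_j\to0,\qquad c_{n-j}\to0\qquad\text{for each fixed }j\in J,\ j\ge0 .
\end{equation}

We now turn to the interior. Let $I:=J\cap[p,n-p]$, let $T$ be the shift $(Tc)_i=c_{i+1}$, and put $r_i:=a_z(s,\varphi_i)=(\mathfrak a(T)c)_i$ for $i\in I$. Testing with combinations of these $\varphi_i$ with unimodular coefficients gives $\sum_{i\in I}|r_i|\le\varrho(s)\to0$. Set
\[
y:=\mathfrak b(T)c,\qquad y^+:=(T-\rho_2)y,\qquad y^-:=(T-\rho_1)y .
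\]
On $I$ we have $(T-\rho_1)y^+=(T-\rho_2)y^-=r$. Since $|\rho_1|\le1\le|\rho_2|$,
\[
|y^+_{i+1}|\le|y^+_i|+|r_i|,\qquad|y^-_i|\le|y^-_{i+1}|+|r_i|,\qquad i\in I .
\]
By (\ref{eq:ends}), $y^+\to0$ at the first index of $I$ and $y^-\to0$ at the last one. Hence $y^+$, $y^-$ and $y=(y^+-y^-)/(\rho_1-\rho_2)$ tend to zero uniformly on $I$.

On the other hand, $s$ tends to zero near the ends and its maximum modulus tends to $1$. So there are indices $j$ with $|c_j|\ge\frac12$, $j\to\infty$ and $n-j\to\infty$. Centring the coefficients at $j$ and passing to the limit, we get a bounded nonzero bi-infinite sequence annihilated by $\mathfrak b_\infty(T)$. This is impossible, because $1/\mathfrak b_\infty$ has an absolutely convergent Fourier series on the unit circle. The claim is proved.

\smallskip\noindent\emph{Bounded $\alpha$.} Let $\alpha\le\alpha_0$, $\|v\|_\infty=|v(x_0)|=1$ and $\varrho:=\varrho(v)$. We may assume $\varrho\le\frac14$. By (\ref{eq:energy}), $\eps\|v'\|^2\le\varrho$. Hence $[x_0,x_0+\eps]\subset(0,1)$, and $|v|\ge\frac12$ on this interval.

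Let $\chi$ equal $1$ to the left of the interval, $0$ to the right of it, and be linear on it. Put $y:=\chi v$ and $w:=Py$. Then $\eps\|y'\|^2\le3$, and Lemma \ref{lem:inv} gives
\[
\|y-w\|\le C\eps^{1/2},\qquad\|w'\|\le C\eps^{-1/2}.
\]
Since $\|y-w\|_\infty^2\le2\|y-w\|\,\|y'-w'\|$, we also have $\|w\|_\infty\le C$. Moreover $(v,w)=\int_0^1\chi|v|^2\ge0$, and
\[
\re(v',y)=\frac1{2\eps}\int_{x_0}^{x_0+\eps}|v|^2\ge\frac18 .
\]
It follows that
\[
C\varrho\ge\re a_z(v,w)\ge\tfrac18-\eps\|v'\|\,\|w'\|-\|v'\|\,\|y-w\|\ge\tfrac18-C\varrho^{1/2}.
\]
So $\varrho$ is bounded below by a positive constant, and (\ref{eq:stab}) follows.
\end{proof}

\begin{remark}
Theorem \ref{th:green} allows $z=0$. Consider $-u''+\beta u'=f$ with $|\beta|\ge1$ and phase $\mu=|\beta|$. The theorem gives $\|u_h\|_\infty\le C|\beta|^{-1}\|f\|_1$ for every $n$. In particular, the smallest singular value of the Galerkin operator in $L_2$ is at least $|\beta|/C$. The argument through the symmetric part and the Poincar\'e inequality, used in \cite{Roman}, gives $\pi^2$ for this quantity.
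\end{remark}

\section{Estimates for the resolvent}\label{sec:res}

We now compare the exact and the discrete one-dimensional solutions along a vertical line $z=\gamma_0+\ii\omega$, where $\gamma_0>0$ is fixed. The constants may depend on $p$ and $\gamma_0$. We fix $\alpha_0\ge1$ and $\delta\le1$ so that Theorem \ref{th:green} holds and Lemma \ref{lem:symbol} applies for $\alpha\ge\alpha_0$, $|\zeta|\le\delta$. We shall decrease $\delta$ when necessary.

Given $g\in L_2(0,1)$, let $Y\in H^1_0(0,1)$ solve $-\eps Y''+Y'+zY=g$, and let $Y_h\in V$ be its Galerkin approximation. The homogeneous equation has the solutions
\[
w_0(x):=\e^{-\kappa x},\qquad w_1(x):=\e^{-(\mu+\kappa)(1-x)},
\]
where $\kappa+\eps\kappa^2=z$ and $a:=\re\kappa>0$. Taking the modulus and the real part of the equation for $\kappa$, we find
\begin{equation}\label{eq:kappa}
|\kappa|(1+\eps a)\le|z|,\qquad\eps|\kappa|^2\le a(1+2\eps a).
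\end{equation}
We measure residuals by the seminorm $\mathcal N(y):=\sup_x|a_z(y,G_x)|$ on $H^1(0,1)$. It vanishes on $w_0$, $w_1$ and $Y-Y_h$, and it equals $\|\cdot\|_\infty$ on $V$. For $h|z|\le\delta$, Theorem \ref{th:green} and the identity $(y',G_x)=-(y,G_x')$ give
\begin{equation}\label{eq:N}
\mathcal N(y)\le C\Big(\eps^{1/2}\|y'\|+\min\{\eps^{-1/2}\|y\|,\|y'\|_1\}+|z|\,\|y\|_1\Big).
\end{equation}

\begin{lemma}\label{lem:modes}
Let $h|z|\le\delta$. There are $\Phi_0,\Phi_1\in\spS^\mu_{n,p}$ and $w_h(x)=\e^{-\kappa_hx}$, with $\re\kappa_h\ge0$, such that
\begin{gather}
\mathcal N(\Phi_0)+\mathcal N(\Phi_1)+\|\Phi_0-w_h\|_\infty+\|\Phi_1-w_1\|_\infty\le Ch|z|,\label{eq:modes}\\
\|w_h-w_0\|_\infty\le C\big(h|z|+h^{2p-2}|z|^{2p-1}\big).\label{eq:wh}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The case $\alpha<\alpha_0$.} We take $\kappa_h:=\kappa$ and use exponential Euler splines \cite{Mi}. Let $\mathcal P(\tau):=\tau^{q+1}(\tau^2-\alpha^2)$. For $|\im\tau|\le1$ put
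\[
\Theta_\tau(x):=\sum_{m\ne0}\frac{\mathcal P(\tau)}{\mathcal P(\tau+2\pi\ii m)}\,\e^{2\pi\ii mx}.
\]
The roots of $\mathcal P$ are real, so the denominators have modulus at least $(2\pi|m|-1)^{p+1}$. Hence $\Theta_\tau\in C^{p-1}$ and $|\Theta_\tau|+|\Theta_\tau'|\le C|\mathcal P(\tau)|$. Applying $\mathcal P(D)$ to $\e^{\tau x}(1+\Theta_\tau(x))$ gives $\mathcal P(\tau)\e^{\tau x}\sum_m\e^{2\pi\ii mx}$, a distribution supported on $\ZZ$. Therefore
\[
\Phi_k(x):=w_k(x)\big(1+\Theta_{\tau_k}(x/h)\big),\qquad\tau_0:=-\kappa h,\quad\tau_1:=(\mu+\kappa)h,
\]
belong to $\spS^\mu_{n,p}$. We have $|\mathcal P(\tau_0)|\le Ch^2|\kappa|^2$ and $|\mathcal P(\tau_1)|\le C|\tau_1|\,|\tau_1-\alpha|=C\alpha h|z|$. So $\eta_k:=\Phi_k-w_k$ satisfy
\[
|\eta_0|+h|\eta_0'|\le Ch^2|\kappa|^2\e^{-ax},\qquad|\eta_1|+h|\eta_1'|\le C\alpha h|z|\,e_1(x).
\]
This bounds the maximum norms in (\ref{eq:modes}). By (\ref{eq:N}), (\ref{eq:kappa}) and $h\le\alpha_0\eps$,
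\begin{align*}
\mathcal N(\Phi_0)&\le Ch\eps^{1/2}|\kappa|^2a^{-1/2}+Ch^2|z|\,|\kappa|^2a^{-1}\\
&\le Ch|\kappa|(1+\eps a)+Ch|z|(\alpha+2ha)\le Ch|z|,\\
\mathcal N(\Phi_1)&\le C\alpha\eps|z|+C\alpha\eps h|z|^2\le Ch|z| .
\end{align*}

\emph{The case $\alpha\ge\alpha_0$.} Now $\eps\le h$. Take $\Phi_1:=e_1$. Then $a_z(e_1,G_x)=z(e_1,G_x)=O(\eps|z|)$, and $|e_1-w_1|\le|\kappa|(1-x)e_1(x)\le\eps|z|$.

Write $\rho_1=\e^{\ii\theta_*}$, where $\im\theta_*\ge0$ and $|\theta_*|\le C|\zeta|\le\frac12$. Take $\kappa_h:=-\ii\theta_*/h$ and $\Phi_0:=Qw_h$. Since the $\varphi_j$ sum to one,
\[
\|\Phi_0-w_h\|_\infty\le Ch|z|,\qquad\|\Phi_0'\|_\infty\le C|z| .
\]
Expand $G_x$ by Lemma \ref{lem:rep}; the coefficients are bounded by Theorem \ref{th:green}. If $\varphi_j$ is supported in $[0,1]$, then $a_z(\Phi_0,\varphi_j)=\e^{\ii j\theta_*}\mathfrak a(\rho_1)=0$. At most $2p$ other $\varphi_j$ are nonzero on $(0,1)$. If $y$ is one of these, or $e_0$, or $e_1$, then
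\[
|a_z(\Phi_0,y)|\le C|z|\big(\eps\|y'\|_1+\|y\|_1\big)\le Ch|z| .
\]
This proves (\ref{eq:modes}).

To prove (\ref{eq:wh}), divide (\ref{eq:symbol}) at $\theta=\theta_*$ by $\widehat\varphi(\theta_*)^2$ and use (\ref{eq:hat}). The result is
\begin{equation}\label{eq:disp}
(\kappa_h-\kappa)\big(1+\eps(\kappa+\kappa_h)\big)=h^{-1}\theta_*^{2q+2}\,\Psi(\theta_*),
\end{equation}
where
\begin{equation}\label{eq:Psi}
\Psi(\theta):=\sum_{m\ne0}\frac{\alpha^{-1}\theta_m^2+\ii\theta_m+\zeta}{\theta_m^{2q+2}}\left(\frac{\alpha^2+\theta^2}{\alpha^2+\theta_m^2}\right)^2 .
\end{equation}
For $|\theta|\le1$ the last factor has modulus at most $1$. Since $q\ge1$, the function $\Psi$ is holomorphic and uniformly bounded there. At $\theta=0$ the terms containing $\ii\theta_m$ cancel in pairs. Hence $|\Psi(\theta_*)|\le C(\alpha^{-1}+|\zeta|)$, and
\begin{equation}\label{eq:dk}
|\kappa_h-\kappa|\le C\big(\eps|z|^2|\zeta|^{2q}+h^{2q+2}|z|^{2q+3}\big).
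\end{equation}
The identity $w_0(x)-w_h(x)=(\kappa_h-\kappa)\int_0^xw_0(x-t)w_h(t)\,dt$ gives
\[
\|w_h-w_0\|_\infty\le|\kappa_h-\kappa|\min\{1,a^{-1}\}.
\]
Since $\eps|z|\le1$, we have $|z|\le2|\kappa|$, and so $\eps|z|^2\le12a$ by (\ref{eq:kappa}). Together with (\ref{eq:dk}) this gives (\ref{eq:wh}).
\end{proof}

\begin{lemma}\label{lem:approx}
Let $h|z|\le\delta$. Suppose that $U\in H^2(-p,1+p)$ solves $-\eps U''+U'+zU=g$ on $(0,1)$, and that
\[
|z|\,\|U\|_\infty+\|U''\|_{L_2(-p,1+p)}\le1 .
\]
Let $\check Y$ be the function in $U+\langle w_h,w_1\rangle$ that vanishes at $0$ and $1$. Then
\[
\|Y_h-\check Y\|_\infty\le Ch,\qquad\|Y-\check Y\|_\infty\le C|z|^{-1}\|w_h-w_0\|_\infty .
\]
\end{lemma}

\begin{proof}
We have $|w_1(0)|\le\e^{-1}$ and $|w_0(1)|,|w_h(1)|\le1$. So the $2\times2$ matrices of end values of the pairs $(w_0,w_1)$ and $(w_h,w_1)$ have uniformly bounded inverses. Since $Y$ is the function in $U+\langle w_0,w_1\rangle$ that vanishes at both ends, the second estimate follows.

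For $\delta$ small, (\ref{eq:modes}) shows that the matrix of end values of $(\Phi_0,\Phi_1)$ also has a bounded inverse. By (\ref{eq:Q}) and (\ref{eq:N}),
\[
\|U-QU\|_\infty+\mathcal N(U-QU)\le Ch .
\]
Hence there is $\tilde Y=QU-A_0\Phi_0-A_1\Phi_1\in V$ with $|A_0|+|A_1|\le C/|z|$, and (\ref{eq:modes}) gives $\|\tilde Y-\check Y\|_\infty\le Ch$. Finally,
\[
\|Y_h-\tilde Y\|_\infty=\mathcal N(Y-\tilde Y)\le\mathcal N(U-QU)+|A_0|\,\mathcal N(\Phi_0)+|A_1|\,\mathcal N(\Phi_1)\le Ch.\qedhere
\]
\end{proof}

The next theorem collects what we need about all frequencies. For $h|z|\ge\delta$ we only obtain a bound in the mean square with respect to $\omega$, which will be enough.

\begin{theorem}\label{th:res}
Let $z=\gamma_0+\ii\omega$ and $\|g\|_{H^2(0,1)}\le1$. The following hold uniformly in $n\ge1$ and $0<\eps\le1$, with $\mu=1/\eps$.
\begin{enumerate}
\item For all $\omega$, $\|Y\|_\infty\le C/|z|$.
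\item If $h|z|\le\delta$, then $\|Y_h\|_\infty\le C/|z|$ and $\|Y-Y_h\|_\infty\le C\big(h+(h|z|)^{2p-2}\big)$.
\item If $h|z|\ge\delta$ and $x\in[0,1]$, then $|Y_h(x)|\le C\big(1+m_x(\omega)\big)/|z|$, where $m_x$ does not depend on $g$ and $\int_\RR m_x^2\,d\omega\le C/h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $g$ boundedly to $H^2(\RR)$, and define $U$ by $\widehat U(\xi)=\widehat g(\xi)/(z+\eps\xi^2+\ii\xi)$. The denominator has modulus at least $\gamma_0+\eps\xi^2$, so
\[
\frac{|z|}{|z+\eps\xi^2+\ii\xi|}\le2+\frac{|\xi|}{\gamma_0}.
\]
Thus $\|U\|_{H^2(\RR)}+|z|\,\|U\|_{H^1(\RR)}\le C$. Statement 1 follows because the matrix of end values of $(w_0,w_1)$ has a bounded inverse for every $\omega$. Statement 2 follows from Lemma \ref{lem:approx}, from (\ref{eq:wh}), and from $\|w_h-w_0\|_\infty\le2$.

For statement 3 put $m_x(\omega)^2:=\eps\|G_x'\|^2+\gamma_0\|G_x\|^2$. Let $L$ be the operator on $V$ with $(Lv,w)=a_{\gamma_0}(v,w)$. Let $k_x\in V$ satisfy $(v,k_x)=v(x)$ on $V$, and put $v(t):=\e^{-tL^*}k_x$. Then $G_x=\int_0^\infty\e^{\ii\omega t}v(t)\,dt$. By Plancherel's theorem, (\ref{eq:energy}) and Lemma \ref{lem:inv},
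\[
\int_\RR m_x^2\,d\omega=2\pi\int_0^\infty\Big(-\frac12\frac d{dt}\|v(t)\|^2\Big)dt=\pi\|k_x\|^2\le\frac Ch .
\]

\emph{The case $\eps\le h$.} Since $Y_h(x)=(Pg,G_x)$, we have
\begin{equation}\label{eq:zY}
zY_h(x)=(Pg)(x)-a_0(Pg,G_x).
\end{equation}
Let $e$ be the combination of $e_0,e_1$ for which $g_0:=Qg-e\in V$. Its coefficients are bounded, and
\[
Pg=g_0+Pe+P(g-Qg),\qquad\|e\|\le C\eps^{1/2},\qquad\|g-Qg\|\le Ch^2 .
\]
Lemma \ref{lem:inv} gives $\|Pg\|_\infty\le C$ and $\eps^{1/2}\|(Pe)'\|\le C$. Also $\eps^{1/2}\|g_0'\|\le C$. For $w\in V$ we have
\begin{align*}
a_0(g_0,w)&=\eps(g_0',w')+((Qg)',w)+(e,w'),\\
a_0(Pe,w)&=\eps((Pe)',w')-(Pe,w'),
\end{align*}
and $|a_0(P(g-Qg),w)|\le Ch\|w\|$ by Lemma \ref{lem:inv}. Hence $|a_0(Pg,w)|\le C(\eps^{1/2}\|w'\|+\|w\|)$. Now (\ref{eq:zY}) gives statement 3.

\emph{The case $\eps\ge h$.} Here $\eps|z|\ge\delta$. Put $\lambda:=(\eps/|z|)^{1/2}$, so that $\lambda\le C$ and $|z|^{-1}\le C\lambda$. Let $\|v\|_\lambda^2:=\|v\|^2+\lambda^2\|v'\|^2$. From (\ref{eq:energy}) and
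\[
|z|\,\|v\|^2\le|a_z(v,v)|+\eps\|v'\|^2+\tfrac12|z|\,\|v\|^2+\tfrac1{2\delta}\eps\|v'\|^2
\]
we get $\|v\|_\lambda^2\le C|z^{-1}a_z(v,v)|$ on $V$.

Let $l:=\max\{h,\lambda\}$, $\chi(x):=\min\{1,x/l,(1-x)/l\}$ and $g_0:=Q(\chi g)\in V$, where $\chi g$ is extended by odd reflections. By (\ref{eq:Q}),
\[
\|g_0\|_\infty\le C,\qquad\|g-g_0\|\le Cl^{1/2},\qquad\|g_0'\|\le Cl^{-1/2}.
\]
The function $v:=zY_h-g_0$ satisfies, for $w\in V$,
\[
|z^{-1}a_z(v,w)|=|(g-g_0,w)-z^{-1}a_0(g_0,w)|\le Cl^{1/2}\|w\|_\lambda .
\]
Hence $\|v\|_\lambda\le Cl^{1/2}$. By Lemma \ref{lem:inv} and $\|v\|_\infty^2\le2\|v\|\,\|v'\|$, we get $\|v\|_\infty\le Cl^{-1/2}\|v\|_\lambda\le C$. Thus $\|Y_h\|_\infty\le C/|z|$.
\end{proof}

\section{The multidimensional advection-diffusion problem}

We return to (\ref{eq:pde}). The Galerkin solution is the function $u_h$ in
\[
\mathcal W:=V^{\mu_1}_{n_1,p_1}\otimes\dots\otimes V^{\mu_d}_{n_d,p_d}
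\]
that satisfies
\[
\int_\Omega\big(\eps\nabla u_h\cdot\nabla w+(\beta\cdot\nabla u_h)w+\gamma u_hw\big)=\int_\Omega fw,\qquad w\in\mathcal W .
\]
The space $H^2_{\rm mix}(\Omega)$ is the Hilbert tensor product of $d$ copies of $H^2(0,1)$. Its squared norm is $\sum_{k\in\{0,1,2\}^d}\|\partial^kf\|^2_{L_2(\Omega)}$. The spaces are invariant under the reflections $x_i\mapsto1-x_i$, so in the proofs we assume $\beta_i>0$.

\subsection{Uniform convergence}

We write $\sigma_p:=\dfrac{2p-2}{2p-1}$.

\begin{theorem}\label{th:main}
Let $d\ge2$, let $\gamma>0$ and $\beta_1,\dots,\beta_d\ne0$ be constants, and let $p_1,\dots,p_d\ge3$. There is a constant $C$, depending only on these data, with the following property. For all $0<\eps\le\min_i|\beta_i|$, all $n_1,\dots,n_d\ge1$ and all $f\in H^2_{\rm mix}(\Omega)$, the Galerkin solution with phases $\mu_i=|\beta_i|/\eps$ satisfies
\[
\|u-u_h\|_{L_\infty(\Omega)}\le C\,\max_in_i^{-\sigma_{p_i}}\;\|f\|_{H^2_{\rm mix}} .
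\]
\end{theorem}

\begin{proof}
Let $L_i:=-\eps D^2+\beta_iD+\gamma/d$ on $(0,1)$, with Dirichlet conditions. Let $\tilde L_i$ be its Galerkin operator on $V^{\mu_i}_{n_i,p_i}$, and let $P_i$ be the $L_2$ projector onto that space. Fix $x\in\Omega$. For $t>0$ define functionals on $H^2(0,1)$ by
\[
y_i(t)g:=(\e^{-tL_i}g)(x_i),\qquad\tilde y_i(t)g:=(\e^{-t\tilde L_i}P_ig)(x_i),
\]
and set them to zero for $t\le0$. In this proof $|\cdot|$ also denotes the norm of the Hilbert space $H^2(0,1)'$ and of its tensor powers.

The exact and the discrete operators are Kronecker sums. The classical formula for the inverse of such a sum (see, e.g., \cite{Gr}) gives
\begin{equation}\label{eq:kron}
u(x)=\int_\RR(y_1\otimes\dots\otimes y_d)(t)f\,dt,\qquad u_h(x)=\int_\RR(\tilde y_1\otimes\dots\otimes\tilde y_d)(t)f\,dt .
\end{equation}
These identities hold for elementary tensors $f$, and hence on $H^2_{\rm mix}(\Omega)$ by density. By the maximum principle, $|y_i(t)|\le C\e^{-\gamma t/d}$.

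The Fourier transforms in $t$ of $y_ig$ and $\tilde y_ig$ are $\beta_i^{-1}Y(x_i)$ and $\beta_i^{-1}Y_h(x_i)$. Here $Y$ and $Y_h$ are those of Section \ref{sec:res}, with $\eps/\beta_i$ in place of $\eps$ and with $z=(\gamma/d+\ii\omega)/\beta_i$. By Theorem \ref{th:res}, each $y\in\{y_i,\tilde y_i\}$ satisfies
\begin{equation}\label{eq:tail}
\int_{|\omega|\ge R}|\widehat y(\omega)|^2d\omega\le\frac C{1+R},\qquad R\ge0 .
\end{equation}
For the term with $m_x$ we have used that $|z|^{-2}\le Ch/(1+R)$ when $h|z|\ge\delta$ and $|\omega|\ge R$.

We record two standard consequences of (\ref{eq:tail}).
\begin{enumerate}
\item[(a)] For $2\le r<\infty$, the $L_{r/(r-1)}$ norm of $\widehat y$ on $\{|\omega|\ge R\}$ is at most $C_r(1+R)^{-1/r}$. This follows from H\"older's inequality on dyadic shells. By the Hausdorff--Young inequality it bounds $L_r$ norms in $t$.
\item[(b)] Up to constants, (\ref{eq:tail}) is equivalent to the bounds $\|y\|_{L_2}\le C$ and $\|y(\cdot+\tau)-y\|_{L_2}^2\le C|\tau|$. One direction follows by summing over dyadic shells, the other by averaging over $0<\tau<2/R$. Hence a tensor product of bounded functions satisfying (\ref{eq:tail}) also satisfies (\ref{eq:tail}).
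\end{enumerate}

Put $W:=\min_in_i^{\sigma_{p_i}}$. We must show that the two functionals in (\ref{eq:kron}) differ by $O(1/W)$. By (a) with $r=d$ and H\"older's inequality, both are uniformly bounded. So we may assume that $W$ is large.

Let $b:=\min_i1/(2p_i-2)$. We have $n_i^{-1}\le W^{-1-b}$ and $n_i^{-(2p_i-2)}\le W^{-(2p_i-1)}$. Therefore statement 2 of Theorem \ref{th:res} applies for $|\omega|\le2W$, and it gives
\begin{equation}\label{eq:low}
|\widehat{y_i}(\omega)-\widehat{\tilde y_i}(\omega)|\le\frac CW\left(\frac{1+|\omega|}W\right)^b,\qquad|\omega|\le2W .
\end{equation}
Take a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Split each $y\in\{y_i,\tilde y_i\}$ as $y=y^\flat+y^\sharp$, where $\widehat{y^\flat}(\omega)=\chi(\omega/W)\widehat y(\omega)$. The functions $y_i^\flat$ are uniformly bounded, because they are convolutions of the $y_i$ with a kernel of fixed $L_1$ norm. By (\ref{eq:low}), the $\tilde y_i^\flat$ are uniformly bounded as well. By (a), $\|y^\sharp\|_{L_r}\le CW^{-1/r}$ for $2\le r\le d$.

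Insert the splittings into (\ref{eq:kron}) and expand. There are three kinds of terms.

If a term has $r\ge2$ factors $\sharp$, its integral is $O(1/W)$ by H\"older's inequality.

If a term has exactly one factor $\sharp$, the product of its other factors satisfies (\ref{eq:tail}) by (b). Parseval's identity expresses the integral through frequencies $|\omega|\ge W$. By the Cauchy--Schwarz inequality it is again $O(1/W)$.

There remains the difference of the two terms without a factor $\sharp$. It telescopes into $d$ terms, each a product of $y_i^\flat-\tilde y_i^\flat$ with a function $\Pi$ that satisfies (\ref{eq:tail}). The integral of $|\widehat\Pi|$ over each shell $2^k\le1+|\omega|<2^{k+1}$ is bounded. By Parseval's identity and (\ref{eq:low}), each of these terms has integral at most
\[
\frac CW\sum_{k\ge0,\ 2^k\le3W}(2^k/W)^b\le\frac CW .
\]
All the constants are independent of $x$, so the theorem follows.
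\end{proof}

\subsection{Sharpness of the exponent}

For $g=1$ we may take $U=1/z$ in Section \ref{sec:res}. In the notation of that section,
\begin{equation}\label{eq:one}
Y(x)=\frac{1-\e^{-\kappa x}+O(e_1(x))}z,\qquad Y_h(x)=\frac{1-\e^{-\kappa_hx}+O(e_1(x))}z+O(h),
\end{equation}
where the second formula holds for $h|z|\le\delta$ by Lemma \ref{lem:approx}.

As $\eps\to0$ we have $\kappa\to z$. By Plancherel's theorem, $y_i(t)1$ then tends in $L_2(\RR)$ to $\e^{-\gamma t/d}$ times the indicator function of $(0,x_i/\beta_i)$. So for $f=1$, (\ref{eq:kron}) shows that $u$ tends boundedly and pointwise to
\begin{equation}\label{eq:u0}
u_0(x):=\gamma^{-1}\big(1-\e^{-\gamma\min_ix_i/\beta_i}\big).
\end{equation}
For $d=2$ the gradient of $u_0$ jumps across the line $x=t\beta$. We compute the error on this line.

\begin{theorem}\label{th:sharp}
Let $d=2$, $f=1$, $\gamma>0$, $\beta_1,\beta_2>0$, $p_1=p_2=p\ge3$, $n_1=n_2=n$ and $\mu_i=\beta_i/\eps$. Fix $t>0$ with $t\beta\in\Omega$. If $n\to\infty$ and $0<\eps\le n^{-2}$, then
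\[
n^{\sigma_p}(u-u_h)(t\beta)\longrightarrow\frac{\e^{-\gamma t}}\pi\,\Gamma(\sigma_p)\sin\frac{\pi\sigma_p}2\;\Big|K_p\,t\,\big(\beta_1^{2-2p}-\beta_2^{2-2p}\big)\Big|^{\frac1{2p-1}},
\]
where $K_p:=(2p-2)\sum_{m\ne0}(2\pi m)^{2-2p}$. In particular, if $\beta_1\ne\beta_2$, the exponent in Theorem \ref{th:main} cannot be increased.
\end{theorem}

\begin{proof}
Put $W:=n^{\sigma_p}$, $k:=2p-1$ and $x:=t\beta$. Let $F_i$ and $\tilde F_i$ be the Fourier transforms of $y_i1$ and $\tilde y_i1$. By (\ref{eq:kron}) and Parseval's identity,
\begin{equation}\label{eq:pars}
W(u-u_h)(x)=\frac1{2\pi}\int_\RR W^2\big[F_1(Ws)F_2(-Ws)-\tilde F_1(Ws)\tilde F_2(-Ws)\big]ds .
\end{equation}
Fix $R>1$, and let $n$ be large. By (\ref{eq:tail}), the range $|s|>R$ contributes $O(1/R)$. By (\ref{eq:low}) and the bounds $C/|z|$ of Theorem \ref{th:res}, the range $|s|<1/R$ contributes $O(R^{-b})$.

Now let $1/R\le|s|\le R$ and $z=(\gamma/2+\ii Ws)/\beta_i$. The following estimates are uniform in this range. We have $\zeta\to0$, $\eps|z|^2\to0$ and $\alpha^{-1}=O(h)=o(|\zeta|)$. Hence $\kappa=z+o(1)$. By (\ref{eq:dk}), $\kappa_h=z+O(1)$, so $\ii\theta_*=-\zeta(1+o(1))$.

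The last factor in (\ref{eq:Psi}) is $1+O(|m|/\alpha)$. Expanding the other factors at $\theta=0$ gives
\[
\Psi(\theta_*)=\big(\zeta-(2q+1)\ii\theta_*\big)\sum_{m\ne0}(2\pi m)^{-2q-2}+o(|\zeta|)=K_p\,\zeta\,(1+o(1)).
\]
Since $W^kh^{k-1}=1$, formula (\ref{eq:disp}) yields
\[
(\kappa_h-\kappa)x_i=\ii M_is^k+o(1),\qquad M_i:=K_p\,t\,\beta_i^{2-2p}.
\]
By (\ref{eq:one}) and $Wh\to0$, the integrand in (\ref{eq:pars}) is
\[
\frac{\e^{-\gamma t}\big(1-\e^{-\ii(M_1-M_2)s^k}\big)-\e^{-\gamma t/2}\big[\e^{-\ii Wst}(1-\e^{-\ii M_1s^k})+\e^{\ii Wst}(1-\e^{\ii M_2s^k})\big]}{s^2}+o(1).
\]
By the Riemann--Lebesgue lemma, the terms in square brackets do not contribute in the limit. Let $n\to\infty$ and then $R\to\infty$. As $k$ is odd, (\ref{eq:pars}) tends to
\[
\frac{\e^{-\gamma t}}\pi\,|M_1-M_2|^{1/k}\int_0^\infty\frac{1-\cos s^k}{s^2}\,ds .
\]
The last integral equals $\int_0^\infty y^{-1/k}\sin y\,dy=\Gamma(\sigma_p)\sin(\pi\sigma_p/2)$.
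\end{proof}

\subsection{The choice of the phase}

Finally we show that a wrong phase produces an error which is not confined to the layers.

\begin{theorem}\label{th:phase}
Let $d\ge2$, $f=1$, $\gamma>0$, and let $\beta_i\ne0$, $p_i=p\ge3$ and $n_i=n$ for all $i$. Take the phases $\mu_i=\nu_i|\beta_i|/\eps$, with fixed $\nu_i>0$. Then
\[
\liminf_{n\to\infty}\ \liminf_{\eps\to0}\ \|u-u_h\|_{L_2(\Omega)}\ge c\,\max_i\frac{|1-\nu_i|}{1+\nu_i},
\]
where $c>0$ depends only on $d,p,\beta,\gamma$. Together with Theorem \ref{th:main}, this shows that for $f=1$ the method converges uniformly for $0<\eps\le\min_i|\beta_i|$, in $L_2$ or in $L_\infty$, if and only if $\nu_1=\dots=\nu_d=1$.
\end{theorem}

\begin{proof}
By symmetry it suffices to consider $\nu:=\nu_1$. By scaling and linearity we may assume $\beta_1=1$. All functions in this proof are real.

\smallskip\noindent\emph{The limit problem in one dimension.} Fix $n$, and let $\eps\to0$ with $\mu=\nu/\eps$. Suppose that $v\in V^\mu_{n,p}$ is bounded in $L_2$ and satisfies $\eps(v',w')+(v',w)=(g_\eps,w)$ on $V^\mu_{n,p}$, where $g_\eps\to g$ weakly in $L_2$.

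Along a subsequence the coefficients in Lemma \ref{lem:rep} converge. Then $v\to s$ in $L_2$ for some $s\in\spS_{n,q}$, with $A\to s(0)$ and $B\to s(1)$. We test with the functions $\varphi_j-A'e_0-B'e_1\in V^\mu_{n,p}$ and use
\[
\eps\|e_k'\|^2\to\frac\nu2,\qquad(e_0',e_0)\to-\frac12,\qquad(e_1',e_1)\to\frac12 .
\]
In the limit we obtain, for all $w\in\spS_{n,q}$,
\begin{equation}\label{eq:limit}
\mathcal B(s,w):=(s',w)+s(0)w(0)=(g,w)+\frac{1-\nu}2\big(s(0)w(0)+s(1)w(1)\big).
\end{equation}

Apply this with $\nu=1$, and use Theorem \ref{th:green} with $z=0$. For every $g\in L_2$, the square system $\mathcal B(s,w)=(g,w)$ then has a solution $s=\mathcal Gg$, necessarily unique, with $\|\mathcal Gg\|_\infty\le C\|g\|_1$. If $s\in\spS_{n,q}$ and $s(0)=0$, then $\mathcal Gs'=s$. The spaces $\spS_{n,q-1}$ approximate every function in $L_1$ as $n\to\infty$. Hence
\begin{equation}\label{eq:Gconv}
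\|\mathcal Gy'-y\|_\infty\to0\quad\text{as }n\to\infty,\qquad\text{for }y\in H^1(0,1),\ y(0)=0 .
\end{equation}

Since $\dim\spS_{n,q}=\dim\spS_{n,q-1}+1$, there is a nonzero $\ell\in\spS_{n,q}$ orthogonal to $\spS_{n,q-1}$. By Lemma \ref{lem:leg} we can normalize it by $\ell(1)=1$, and then $\|\ell\|^2=1/(2q+1)$. We have $\mathcal B(1,w)=w(0)$ and, by an integration by parts, $\mathcal B(\ell,w)=w(1)$. So every solution of (\ref{eq:limit}) satisfies
\[
s-\mathcal Gg=\frac{1-\nu}2\big(s(0)+s(1)\ell\big).
\]
Evaluating at $1$ gives $|(\mathcal Gg)(1)|\le\frac{1+\nu}2(|s(0)|+|s(1)|)$. Since $\ell$ is orthogonal to the constants, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:refl}
\frac{|1-\nu|}{1+\nu}\,|(\mathcal Gg)(1)|\le\sqrt{2q+2}\;\|s-\mathcal Gg\| .
\end{equation}

\smallskip\noindent\emph{Reduction to one dimension.} Write $x=(x_1,x')$, $\beta=(1,\beta')$, and let $\nabla'$ be the gradient in $x'$. Fix a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^{d-1})$. Let $\psi_h$ be obtained from $\psi$ by applying $Q$ in each variable. Whatever the phases, $\|\psi-\psi_h\|_{W^{1,\infty}}\le Ch$, and $\psi_h$ vanishes on the boundary for large $n$. With $u_0$ as in (\ref{eq:u0}), put
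\[
v(x_1):=\int u_h\psi_h\,dx',\qquad y(x_1):=\int u_0\psi\,dx' .
\]
Then $y$ is Lipschitz, $y(0)=0$ and $y(1)>0$.

Testing the Galerkin equations with $w\otimes\psi_h$ gives $\eps(v',w')+(v',w)=(g_\eps,w)$, where
\[
g_\eps:=\int\big[\psi_h+u_h(\beta'\cdot\nabla'\psi_h-\gamma\psi_h)-\eps\nabla'u_h\cdot\nabla'\psi_h\big]dx' .
\]
Since $\beta\cdot\nabla u_0+\gamma u_0=1$, we also have $y'=\int[\psi+u_0(\beta'\cdot\nabla'\psi-\gamma\psi)]\,dx'$. The energy estimate $\|u_h\|_{L_2(\Omega)}+\eps^{1/2}\|\nabla u_h\|_{L_2(\Omega)}\le C$ now gives
\[
\|v-y\|+\|g_\eps-y'\|\le C\big(\|u_h-u_0\|_{L_2(\Omega)}+h+\eps^{1/2}\big).
\]
Let $\eta_n:=\liminf_{\eps\to0}\|u-u_h\|_{L_2(\Omega)}$, and recall that $u\to u_0$ in $L_2(\Omega)$. Let $\eps\to0$ along a suitable sequence that realizes $\eta_n$. We obtain $s$ and $g$ satisfying (\ref{eq:limit}) and
\[
\|s-y\|+\|g-y'\|\le C(\eta_n+h).
\]
By (\ref{eq:Gconv}), $\|\mathcal Gg-y\|_\infty\le C\eta_n+o(1)$ as $n\to\infty$. Inserting these bounds into (\ref{eq:refl}) gives
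\[
\frac{|1-\nu|}{1+\nu}\,y(1)\le C\eta_n+o(1),
\]
which proves the theorem.
\end{proof}

\end{document}
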